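\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage[british]{babel}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\alph*)}

\newcommand{\DI}{D_I}
\newcommand{\DO}{D_O}
\newcommand{\out}{\mathrm{out}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{The Exact Growth Rate of Complete Test Suites\\ for Deterministic Symbolic Finite State Machines}
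\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete test suites for symbolic finite state machines (SFSMs) usually grow exponentially with the number $k$ of extra implementation states. We determine the optimal base for every deterministic and completely specified reference model whose guards and outputs depend only on the current input. Implementations take their guards and output assignments from a known, possibly infinite library that admits both correct and faulty implementations. The model and the library define a matrix of fractional covering numbers. Whenever finite complete suites exist for all $k$, their minimum size is $(\rho+o(1))^k$, where $\rho$ is the spectral radius of this matrix. This base can be smaller than every representative input alphabet by an arbitrary factor. For finite libraries, the matrix gives the minimum total test length for every $k$, up to a factor polynomial in the numbers of states, guards and assignments. We determine the worst-case cost of learning from tests to the same accuracy. For libraries given by templates with unknown parameters in real arithmetic or Presburger arithmetic, we show that the existence of a finite complete suite is decidable, and that a finite $\rho$ can be computed to any precision.
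\end{abstract}

\section{Introduction}\label{sec:intro}
This article determines how many tests are needed to establish that a system under test (SUT) conforms to a given \emph{symbolic finite state machine} (SFSM).

\paragraph{Background.}
A test suite is \emph{complete} for a class of implementations if every non-conforming member of the class fails it. Consider a deterministic finite state machine (DFSM) with $c$ input symbols, and implementations with up to $k$ extra states. The W-method gives a complete suite whose size is $c^{k+1}$ times a polynomial, and the exponential factor cannot be avoided~\cite{vas,chow}. The size of the alphabet thus governs the cost of complete testing.

SFSMs have guards and output assignments over possibly infinite domains, so they have no alphabet size. Existing methods supply one by selecting symbolic or concrete test inputs~\cite{ps,pet,hkp}. Huang and Peleska~\cite{hp} construct a finite \emph{representative input set} $\Sigma_I$ from finite sets of admissible guards and assignments. They prove that complete DFSM suites over $\Sigma_I$ are complete for the SFSM. The resulting suites grow like $|\Sigma_I|^k$.

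\paragraph{Motivation.}
The purpose of a small representative set is a small test suite. However, a bound on an alphabet does not tell us how far the resulting suite is from the best possible one. An alphabet must separate all admissible guards at once, while a test that passes through an extra state only has to satisfy one guard of that state. We therefore ask for the minimum size of a complete suite itself, for the particular reference model at hand and over all choices of concrete inputs.

Huang and Peleska also ask about systems whose guards and assignments are not fully known in advance. A natural instance is a guard of known form with unknown constants. The fault domain is then infinite, and one must first find out whether any finite suite is complete. We treat both questions with the same construction.

\paragraph{Main contributions.}
Let the reference model have $n$ states. We define a non-negative $n\times n$ \emph{testing matrix} $A$ and a vector $b$. The entry $A_{qp}$ is the fractional covering number of the guards that a correct implementation of state $q$ may use to move to $p$. The entry $b_q$ is the fractional covering number of the sets on which an implementation of $q$ may go wrong. Both refer to a single step. Put
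\[
\Lambda_k=\one^{\top}(I+A+\dots+A^k)\,b .
\]
Under the assumptions below, we prove the following.
\begin{itemize}
\item A finite complete suite exists if and only if $\Lambda_k<\infty$. For a finite library, the minimum total length equals $\Lambda_k$ up to a factor polynomial in the numbers of states, guards and assignments. A similar bound holds for infinite libraries of finite VC dimension (Theorem~\ref{th:main}).
\item If $A$ and $b$ are finite, the minimum number of tests is $(\rho+o(1))^k$, where $\rho$ is the spectral radius of $A$. Adaptivity and randomisation cannot improve this base (Theorem~\ref{th:growth}). There are libraries with $\rho\le4$ for every model, but with arbitrarily large minimum representative sets (Example~\ref{ex:gap}).
\item For strongly connected models and finite libraries, $\Lambda_k$ also gives the length of a shortest checking sequence without resets, up to a polynomial factor (Theorem~\ref{th:noreset}).
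\item For finite sets of guards and at least two assignments, learning from tests under a state bound $m$ has worst-case cost $\lambda^m$, up to a polynomial factor. Here $\lambda$ is the fractional covering number of the usable guards (Theorem~\ref{th:learning}).
\item For templates with unknown parameters in real arithmetic or Presburger arithmetic, it is decidable whether a finite complete suite exists. If $A$ and $b$ are finite, suites that meet our upper bound can be computed (Theorem~\ref{th:templates}).
\end{itemize}

\paragraph{Assumptions.}
All machines are deterministic and completely specified, and they store no data. An upper bound on the number of SUT states is known. The library admits at least one conforming and one non-conforming implementation; otherwise the verdict is known without testing. A reliable reset is available, except in Section~\ref{ssec:noreset}. Our bounds count test cases and inputs applied to the SUT, and do not count computation time.

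\paragraph{Overview.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:matrix} defines the testing matrix. Section~\ref{sec:mbt} proves the bounds for testing, and Section~\ref{sec:learning} those for learning. Section~\ref{sec:construct} gives the constructions and the decidability result. Sections~\ref{sec:related} and~\ref{sec:conc} contain related work and conclusions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Symbolic finite state machines.}
Fix non-empty input and output domains $\DI$ and $\DO$. A \emph{guard} is a non-empty set $g\subseteq\DI$, and an \emph{output assignment} is a function $e\colon\DI\to\DO$. Their description by formulas matters only in Section~\ref{sec:construct}.

An SFSM $M=(Q,q_0,h)$ has a finite state set $Q$, an initial state $q_0$ and a finite set $h$ of transitions $(q,g,e,p)$. For all $q\in Q$ and $a\in\DI$, exactly one transition leaving $q$ has $a\in g$. This transition defines $\delta(q,a)=p$ and $\out(q,a)=e(a)$. Both functions extend to input sequences as usual. Two states, possibly of different machines, are \emph{equivalent} if they produce the same outputs on all input sequences. Machines are equivalent if their initial states are. A machine is \emph{reduced} if its states are reachable and pairwise inequivalent.

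The reference model $M$ is reduced and has $n$ states. For each state $q$, fix a shortest sequence $u_q$ with $\delta(q_0,u_q)=q$. Fix also a non-empty \emph{characterisation set} $W$, so that any two states of $M$ differ on some member of $W$. The usual partition refinement works over any input domain and gives at most $n$ sequences, each shorter than $n$. If $n=1$, we take $W=\{\varepsilon\}$.

\paragraph{Libraries and fault domains.}
A \emph{branching} is a finite set of pairs $(g,e)$ such that every input lies in the guard of exactly one pair. A \emph{library} $\Pi$ is an arbitrary set of branchings. An SFSM is \emph{over $\Pi$} if the labels leaving each of its states form a branching in $\Pi$. The fault domain $\cD(m,\Pi)$ consists of the SFSMs over $\Pi$ with at most $m$ states. We write $m=n+k$ with $k\ge0$. We assume throughout that some SFSM over $\Pi$ is equivalent to $M$ and that some SFSM over $\Pi$ is not.

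For finite sets $G$ of guards and $E$ of assignments, let $\Pi(G,E)$ contain all branchings in $G\times E$, and write $r=|G|$ and $t=|E|$. This gives the fault domain of~\cite{hp}. There, $m$ bounds the number of inequivalent reachable states. The same behaviours result, because one can keep one reachable state of each equivalence class and redirect the transitions.

\paragraph{Test suites.}
A \emph{test suite} is a finite set $\TS\subseteq\DI^*$. A machine \emph{passes} a test case if it produces the same outputs as $M$. The suite is \emph{complete} if every member of $\cD(m,\Pi)$ that passes all its test cases is equivalent to $M$. Let $N_k$ be the minimum number of test cases in a complete suite, and let $L_k$ be the minimum total length. Both are $\infty$ if there is no complete suite.

\paragraph{Fractional covers.}
Let $\cH$ be a family of subsets of a set $U$. A \emph{fractional cover} of $\cH$ is a finitely supported function $w\colon U\to\mathbb R_{\ge0}$ with
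\[
w(H):=\sum_{a\in H}w(a)\ge1\qquad\text{for all }H\in\cH .
\]
The \emph{fractional covering number} $\tau^*(\cH)$ is the infimum of the total weights $w(U)$. It is $0$ for the empty family and at least $1$ otherwise. It is finite exactly if $\cH$ has a \emph{finite transversal}, that is, a finite set meeting every member. Allowing countable supports does not change the infimum: delete a tail of weight at most $\eta$ and divide by $1-\eta$. We use the convention $0\cdot\infty=0$.

The \emph{traces} of $\cH$ on a set $S$ are the sets $H\cap S$ with $H\in\cH$. The \emph{VC dimension} is the supremum of the sizes of finite sets all of whose subsets are traces. We use two standard facts about families of VC dimension at most $v$, where $v\ge1$. First, there are at most $(3s/v)^v$ traces on a set of at most $s$ points, if $s\ge v$~\cite{sauer}. Second, there is an absolute constant $c_0\ge1$ with the following property~\cite{tal,lls}. For every finitely supported probability distribution $\mu$ and every $0<\theta\le1$, there is a sequence of at most $c_0v/\theta^2$ points in which the relative frequency of each $H\in\cH$ is within $\theta$ of $\mu(H)$.

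\begin{lemma}\label{lem:support}
Let $\cH\neq\emptyset$ have VC dimension at most $v$, where $v\ge1$. Let $\tau=\tau^*(\cH)<\infty$ and $0<\eta\le1$. There are integers $1\le\ell\le s\le16c_0v\tau^2/\eta^2$ with $s/\ell\le(1+\eta)\tau$, and a sequence of $s$ points such that every $H\in\cH$ contains at least $\ell$ of its terms.
\end{lemma}
\begin{proof}
Normalise a fractional cover of weight at most $(1+\eta/4)\tau$. The resulting distribution gives each $H$ probability at least $(1-\eta/4)/\tau$. Apply the second fact with $\theta=\eta/(4\tau)$. Every relative frequency is then at least $(1-\eta/2)/\tau\ge1/((1+\eta)\tau)$. Let $\ell$ be the least number of terms in a member of $\cH$.
\end{proof}
Giving each term weight $1/\ell$ yields a fractional cover of weight $s/\ell$.

\section{The testing matrix}\label{sec:matrix}
We first describe the ways in which a single reference state can be implemented, correctly or incorrectly.

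\begin{definition}
A \emph{row} $R$ is obtained from a branching in $\Pi$ by attaching a target $p\in Q$ to each pair $(g,e)$. It defines the function $R(a)=(e(a),p)$, where $(g,e,p)\in R$ and $a\in g$. The \emph{error set} of $R$ at $q\in Q$ is
\[
\{a\in\DI\mid R(a)\neq(\out(q,a),\delta(q,a))\}.
\]
The row is \emph{correct at $q$} if this set is empty.
\end{definition}

\begin{definition}\label{def:matrix}
Let $\cG_{qp}$ be the family of guards $g$ such that a triple $(g,e,p)$ occurs in a row that is correct at $q$. Let $\cF_q$ be the family of non-empty error sets at $q$. The \emph{testing matrix} $A$, the vector $b$ and the numbers $\Lambda_k$ are given by
\[
A_{qp}=\tau^*(\cG_{qp}),\qquad b_q=\tau^*(\cF_q),\qquad \Lambda_k=\sum_{j=0}^k\one^{\top}A^jb .
\]
If $A$ is finite, $\rho$ denotes its spectral radius.
\end{definition}
Every guard in $\cG_{qp}$ is contained in $D_{qp}=\{a\mid\delta(q,a)=p\}$. For fixed $q$, these sets are pairwise disjoint.

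\begin{lemma}\label{lem:basic}
Every state has a correct row. We have $A_{qp}\ge1$ if $D_{qp}\neq\emptyset$, and $A_{qp}=0$ otherwise. Moreover, $A\one\ge\one$ and $b\ge\one$. If $n\ge2$, then $A\one\le b$.
\end{lemma}
\begin{proof}
Take a machine over $\Pi$ that is equivalent to $M$. Its state after $u_q$ is equivalent to $q$, and each successor of that state is equivalent to a unique state of $M$. Replacing the targets by these states gives a correct row. The claims about $A_{qp}$ and $A\one\ge\one$ follow.

Let $n\ge2$. Changing the target of one triple $(g,e,p)$ in a correct row gives the error set $g$. Thus $\cG_{qp}\subseteq\cF_q$. A fractional cover of $\cF_q$ therefore has weight at least $A_{qp}$ on each $D_{qp}$, so $b\ge A\one\ge\one$. If $n=1$, a non-conforming machine contains a branching with a wrong output, so $\cF_{q_0}\neq\emptyset$.
\end{proof}

\begin{proposition}\label{prop:rho}
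\leavevmode
\begin{enumerate}
\item If $G$ contains all guards occurring in $\Pi$ and $\tau^*(G)<\infty$, then $A\one\le\tau^*(G)\one$ and $\rho\le\tau^*(G)$.
\item If each branching has at most $c$ pairs and each state of $M$ has $c$ distinct successors, then $\rho=c$.
\item If $\Pi=\Pi(G,E)$ and $G$ is a partition of $\DI$ into $c$ classes, then $\rho=c$.
\end{enumerate}
\end{proposition}
\begin{proof}
The spectral radius of a non-negative matrix lies between the least and the greatest entry of $A\one$. For (a), restrict a fractional cover of $G$ to the sets $D_{qp}$. In (b), the guards of a correct row at $q$ must be the non-empty sets $D_{qp}$. In (c), they are the classes of $G$. In both cases $A\one=c\one$.
\end{proof}
Case (c) includes DFSMs with $c$ inputs. Case (b) holds for libraries of any size.

\begin{example}
In the running example of~\cite[Examples 1 and 3]{hp}, a state branches on the sign of an integer, on its parity, or on its membership in an interval. Every branching has two pairs, and every reference state has two distinct successors. Hence $\rho=2$. The representative set used there for testing has four inputs.
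\end{example}

\begin{example}[An irrational base]
Let $\DI=\{0,\dots,5\}$, and let $E$ consist of the constants $0$ and $1$. Let $G$ contain $\{5\}$, the five sets $\{i,(i+1)\bmod5\}$ with $0\le i\le4$, and their complements in $\{0,\dots,4\}$. State $q_0$ outputs $0$ and moves to $q_1$ on input $5$. State $q_1$ outputs $1$ and moves to $q_0$ on inputs $0$ and $1$. All other inputs cause self-loops.

The family $\cG_{q_0q_0}$ consists of the ten guards inside $\{0,\dots,4\}$. Weight $1/2$ on each of these five inputs covers it. Adding the constraints of the five two-element guards shows that this is optimal. A correct row at $q_1$ must use $\{0,1\}$, $\{2,3,4\}$ and $\{5\}$. Thus
\[
A=\begin{pmatrix}5/2&1\\1&2\end{pmatrix},\qquad \rho=\frac{9+\sqrt{17}}4\approx3.28 .
\]
\end{example}

The powers of $A$ describe faults that lie behind a sequence of correct steps. Define families of \emph{patterns}, which are subsets of $\DI^{j+1}$, by
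\[
\cP_0(q)=\cF_q,\qquad \cP_{j+1}(q)=\{g\times X\mid p\in Q,\ g\in\cG_{qp},\ X\in\cP_j(p)\}.
\]
A choice of \emph{local covers} consists of fractional covers $f_{qp}$ of $\cG_{qp}$, supported in $D_{qp}$, and fractional covers $f_q$ of $\cF_q$. Their total weights form a matrix $\hat A$ and a vector $\hat b$, from which $\hat\Lambda_k$ is defined as before. Put
\begin{equation}\label{eq:weights}
w_{q,0}=f_q,\qquad w_{q,j+1}(a\beta)=f_{qp}(a)\,w_{p,j}(\beta)\quad\text{with }p=\delta(q,a).
\end{equation}
By induction, $w_{q,j}$ is a fractional cover of $\cP_j(q)$ of weight $(\hat A^j\hat b)_q$. When only $j=0$ is considered, the covers $f_{qp}$ are not needed.

\begin{lemma}\label{lem:product}
For all $q$ and $j$, we have $\tau^*(\cP_j(q))=(A^jb)_q$.
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being the definition. Let $c_p=(A^jb)_p=\tau^*(\cP_j(p))\ge1$. If $\sum_pA_{qp}c_p$ is finite, multiplying nearly optimal covers as in~\eqref{eq:weights} shows that it is an upper bound on $\tau^*(\cP_{j+1}(q))$.

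Conversely, let $w$ be a fractional cover of $\cP_{j+1}(q)$, and let $w'(a)$ be the total weight of the sequences that start with $a$. For each $g\in\cG_{qp}$, the function $\beta\mapsto\sum_{a\in g}w(a\beta)$ is a fractional cover of $\cP_j(p)$. Hence $w'(g)\ge c_p$. If $\cG_{qp}\neq\emptyset$, then $c_p$ is therefore finite, and the restriction of $w'/c_p$ to $D_{qp}$ covers $\cG_{qp}$. Thus $w'(D_{qp})\ge A_{qp}c_p$ for all $p$. Summing over the disjoint sets $D_{qp}$ gives the lower bound.
\end{proof}

\section{Model-based testing}\label{sec:mbt}

\subsection{Faults and patterns}
The next two lemmas show that meeting all patterns is sufficient and necessary for completeness, apart from state identification.

\begin{lemma}\label{lem:suff}
Let $M'\in\cD(n+k,\Pi)$ be inequivalent to $M$, and suppose that it passes $u_q\omega$ for all $q\in Q$ and $\omega\in W$. Then there are $q\in Q$, $j\le k$ and $X\in\cP_j(q)$ such that, for every $\beta\in X$, the machine $M'$ fails $u_q\beta\omega$ for some $\omega\in W$.
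\end{lemma}
\begin{proof}
Write $\delta'$ and $\out'$ for the functions of $M'$. A state of $M'$ has \emph{type} $p$ if it agrees with $p$ on $W$. It has at most one type. The state reached by $u_p$ has type $p$. These states form a set $S_0$ of size $n$ that contains the initial state. A shortest path from $S_0$ to a reachable state continues through distinct states outside $S_0$, so it has length at most $k$.

An input $a$ is \emph{bad} at a state $s$ of type $p$ if $\out'(s,a)\neq\out(p,a)$, or if $\delta'(s,a)$ does not have type $\delta(p,a)$. A state is \emph{good} if it has a type and no bad input. If all reachable states were good, induction on input sequences would show that $M'$ is equivalent to $M$. Choose a shortest path $s_0,\dots,s_j$ from $S_0$ to a state that is not good, and let $g_1,\dots,g_j$ be its guards. Then $j\le k$.

The states $s_0,\dots,s_{j-1}$ are good, and successors of good states have types. Hence each $s_i$ has a type $p_i$. For $i<j$, take the transitions leaving $s_i$ and replace their targets by their types. This gives a row that is correct at $p_i$. Consequently $g_{i+1}\in\cG_{p_ip_{i+1}}$.

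Form a row from the transitions leaving $s_j$ in the same way, with one exception. If the target of a transition with guard $g$ has no type, then $n\ge2$. In that case, choose some $a\in g$ and attach a target other than $\delta(p_j,a)$. Let $F$ be the error set of this row at $p_j$. On a guard whose original target has a type, $F$ consists exactly of the bad inputs. On any other guard, all inputs are bad and $F$ contains the chosen one. Thus $F$ is a non-empty set of bad inputs.

Let $q=p_0$ and $X=g_1\times\dots\times g_j\times F\in\cP_j(q)$. For $\beta\in X$, the last input of $u_q\beta$ is applied at $s_j$ and is bad there. Either it produces a wrong output, or some $\omega\in W$ separates the states that the two machines reach.
\end{proof}

An \emph{occurrence of $X$ at $q$} in a sequence $\alpha$ is a factorisation $\alpha=\gamma\beta\gamma'$ with $\delta(q_0,\gamma)=q$ and $\beta\in X$.

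\begin{lemma}\label{lem:lock}
Let $X\in\cP_j(q)$.
\begin{enumerate}
\item Some $K\in\cD(n+j,\Pi)$ is inequivalent to $M$ and passes every $\alpha$ that has no occurrence of $X$ at $q$. If $M$ is strongly connected, every such $\alpha$ leaves $K$ and $M$ in inequivalent states.
\item If $q=q_0$, some $K\in\cD(n+j+1,\Pi)$ is inequivalent to $M$ and passes every $\alpha$ that has no prefix in $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=g_1\times\dots\times g_j\times F$, with $p_0=q$, $g_{i+1}\in\cG_{p_ip_{i+1}}$ and $F\in\cF_{p_j}$. For $i<j$, choose a row $R_i$ that is correct at $p_i$ and uses the guard $g_{i+1}$. Choose a row $R_j$ with error set $F$ at $p_j$.

The machine $K$ has the states of $M$ and new states $s_1,\dots,s_j$. In (a), put $s_0=q$ and keep the initial state $q_0$. In (b), let $s_0$ be a further new state and make it initial. Give $s_i$ the row $R_i$, but for $i<j$ redirect its transition with guard $g_{i+1}$ to $s_{i+1}$. Give each remaining state a row that is correct at that state. Then $K$ is over $\Pi$.

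Put $\lab(s_i)=p_i$, and $\lab(p)=p$ for $p\in Q$. A step is \emph{faulty} if it applies an input from $F$ at $s_j$. Any other step from a state $s$ on an input $a$ has output $\out(\lab(s),a)$ and leads to a state labelled $\delta(\lab(s),a)$. Thus $K$ follows $M$ until its first faulty step. The only transition into $s_{i+1}$ leaves $s_i$ and has guard $g_{i+1}$. The first faulty step therefore completes an occurrence of $X$ at $q$. In (b), this occurrence is a prefix, because no transition enters $s_0$. This proves the claims about passing.

We show that $s_j$ is inequivalent to $p_j$. Suppose otherwise. Since no step from another state is faulty, induction on input sequences shows that every state $s$ of $K$ is equivalent to $\lab(s)$. Take $a\in F$ and write $R_j(a)=(o,p)$. Then $o=\out(p_j,a)$, and the state $p$ of $K$ is equivalent to both $p$ and $\delta(p_j,a)$ in $M$. Since $M$ is reduced, $p=\delta(p_j,a)$. This contradicts $a\in F$.

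The sequence $u_q$ is shortest, so it takes no step from $q$. Followed by inputs from $g_1,\dots,g_j$, it takes $K$ to $s_j$ and $M$ to $p_j$. Hence the machines are inequivalent. If $M$ is strongly connected, then in (a) every state $s$ reaches $s_j$ without a faulty step: follow a shortest path to $q$ if necessary, and then the chain. Therefore no state $s$ is equivalent to $\lab(s)$.
\end{proof}

\subsection{The minimum size of a complete test suite}
Fix local covers. Let $B\ge2$ bound the number of traces of each family $\cG_{qp}$ or $\cF_q$ on the support of its cover. For $0<\xi<1$, put
\[
\kappa=(k+1)\ln(nB)+\ln(2/\xi).
\]

\begin{proposition}\label{prop:sample}
For each $q\in Q$ and $j\le k$, let $S_{q,j}$ consist of $\lceil\kappa(\hat A^j\hat b)_q\rceil$ sequences, drawn independently with probabilities proportional to $w_{q,j}$. Then
\[
\TS=\bigcup_{q\in Q}\{u_q\}\cdot\bigl(\{\varepsilon\}\cup S_{q,0}\cup\dots\cup S_{q,k}\bigr)\cdot W
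\]
is complete with probability at least $1-\xi$. It has at most $n(\kappa+2)\hat\Lambda_k$ test cases, each shorter than $2m$.
\end{proposition}
\begin{proof}
A draw lies in a given $X\in\cP_j(q)$ with probability at least $1/(\hat A^j\hat b)_q$. Thus $S_{q,j}$ misses $X$ with probability at most $\exp(-\kappa)$. This event depends only on $X\cap\supp(w_{q,j})$. That set is determined by the states $p_1,\dots,p_j$ along the pattern and by the traces of its $j+1$ factors. Over all $q$ and $j$, there are at most $\sum_{j\le k}(nB)^{j+1}\le2(nB)^{k+1}$ such events. With probability at least $1-\xi$, none of them occurs, and then $\TS$ is complete by Lemma~\ref{lem:suff}.

The size bound follows from $|W|\le n\le\hat\Lambda_k$ and $(\hat A^j\hat b)_q\ge1$. A test case has at most $2(n-1)+k+1$ inputs.
\end{proof}
The probability concerns only the construction. A successful draw is complete for the whole fault domain.

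\begin{theorem}\label{th:main}
Let $M$ be a reduced SFSM with $n$ states, and let $\Pi$ admit both a conforming and a non-conforming machine. Let $m=n+k$. There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item A finite complete suite exists if and only if $\Lambda_k<\infty$. For $n\ge2$, this holds if and only if each $\cF_q$ has a finite transversal, independently of $k$.
\item $L_k\ge\max_{j\le k}\one^{\top}A^jb\ge\Lambda_k/(k+1)$. If $k\ge1$, then $N_k\ge(A^{k-1}b)_{q_0}$.
\item If $\Pi\subseteq\Pi(G,E)$ with $|G|=r$ and $|E|=t$, then some complete suite has at most
\[
C\,n\,(k+1)\,r\log(2tn)\,\Lambda_k
\]
test cases, each shorter than $2m$.
\item Suppose that all entries of $A$ and $b$ are at most $T<\infty$, and that all $\cG_{qp}$ and $\cF_q$ have VC dimension at most $v$, where $v\ge1$. Then some complete suite has at most
\[
C\,n\,(k+1)\,v\log(2mT)\,\Lambda_k
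\]
test cases, each shorter than $2m$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (b). Let $\TS$ be complete and $j\le k$. For $q\in Q$ and $\beta\in\DI^{j+1}$, let $w_q(\beta)$ count the factorisations $\gamma\beta\gamma'$ of test cases with $\delta(q_0,\gamma)=q$. By Lemma~\ref{lem:lock}(a), $w_q$ is a fractional cover of $\cP_j(q)$. Its weight is at least $(A^jb)_q$ by Lemma~\ref{lem:product}. Each input position in $\TS$ starts at most one of the factors counted by all the $w_q$ together. The total length is therefore at least $\one^{\top}A^jb$. Similarly, by Lemma~\ref{lem:lock}(b), the prefixes of length $k$ meet every member of $\cP_{k-1}(q_0)$. This gives the bound on $N_k$.

For (a), necessity follows from (b). If $\Lambda_k<\infty$, then $b$ is finite. If also $k\ge1$, then $A$ is finite because $b\ge\one$. The required local covers therefore exist, and Proposition~\ref{prop:sample} applies. For $n\ge2$, finiteness of $b$ implies finiteness of $A$ by Lemma~\ref{lem:basic}.

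In (c), all families are finite, so the infima are attained and we may take $\hat\Lambda_k=\Lambda_k$. In a row, each guard is either absent or has one assignment and one target. Hence $B=(1+tn)^r$ is admissible. Apply Proposition~\ref{prop:sample} with $\xi=1/2$.

In (d), use the covers of Lemma~\ref{lem:support} with $\eta=1/(k+1)$, and the zero cover for empty families. Then $\hat\Lambda_k\le(1+\eta)^{k+1}\Lambda_k\le3\Lambda_k$. The bound on traces allows $B=(48c_0T^2(k+1)^2)^v$. Apply Proposition~\ref{prop:sample} with $\xi=1/2$.
\end{proof}

\subsection{The growth rate}
We also compare complete suites with more powerful testers. A \emph{randomised tester} chooses inputs and resets adaptively, may toss coins, and stops almost surely. For each machine in the fault domain, its verdict must be correct with probability at least $2/3$. Let $N_k^{\mathrm{ran}}$ be the infimum, over these testers, of the expected number of test cases applied to a conforming SUT.

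\begin{lemma}\label{lem:round}
If $\Lambda_k<\infty$, there is a finitely supported distribution on test cases shorter than $2m$ under which every non-conforming $M'\in\cD(m,\Pi)$ fails with probability at least $1/(3n\Lambda_k)$.
\end{lemma}
\begin{proof}
Choose local covers with $\hat\Lambda_k\le2\Lambda_k$. Give each pair $(q,\varepsilon)$ weight $1$. Give $(q,\beta)$ weight $w_{q,j}(\beta)$ if $|\beta|=j+1\le k+1$. The total weight is $n+\hat\Lambda_k\le3\Lambda_k$. Draw a pair in proportion to its weight, draw $\omega\in W$ uniformly, and apply $u_q\beta\omega$. By Lemma~\ref{lem:suff}, the pairs for which some $\omega$ gives a failure have total weight at least $1$.
\end{proof}

\begin{theorem}\label{th:growth}
Fix $M$ and $\Pi$ as in Theorem~\ref{th:main}, and suppose that $A$ and $b$ are finite. Then
\[
\lim_{k\to\infty}N_k^{1/k}=\lim_{k\to\infty}L_k^{1/k}=\rho .
\]
Suppose also that $\rho>1$. Let $d+1$ be the largest size of a Jordan block of $A$ for an eigenvalue of modulus $\rho$. Then, with constants depending on $M$ and $\Pi$,
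\[
N_k^{\mathrm{ran}}=\Theta(k^d\rho^k),\qquad N_k=\Omega(k^d\rho^k).
\]
Furthermore, $N_k=O(k^{d+1}\rho^k)$ if $\Pi$ is finite, and $N_k=O(k^{d+1}\rho^k\log k)$ if all $\cG_{qp}$ and $\cF_q$ have finite VC dimension.
\end{theorem}
\begin{proof}
Since $A\one\ge\one$, we have $\rho\ge1$, and the vectors $A^j\one$ are non-decreasing in $j$. Define $d$ as in the statement, also when $\rho=1$. The number $\sigma_j=\one^{\top}A^j\one$ is the entrywise $1$-norm of $A^j$. The Jordan normal form gives $\sigma_j=\Theta(j^d\rho^j)$. Hence $\Lambda_k^{1/k}\to\rho$, and $\Lambda_k=O(k^d\rho^k)$ if $\rho>1$.

For each $q$, Lemma~\ref{lem:basic} gives $(A^i)_{q_0q}\ge1$ with $i=|u_q|<n$. For $k\ge n$, it follows that
\begin{equation}\label{eq:lower}
(A^{k-1}b)_{q_0}\ \ge\ \max_q\,(A^{k-n}\one)_q\ \ge\ \sigma_{k-n}/n=\Omega(k^d\rho^k).
\end{equation}
This bounds $N_k$ and $L_k\ge N_k$ from below. For a fixed $\eta>0$, choose local covers within a factor $1+\eta$ of the optimum. Their supports are finite, so $B$ can be chosen independently of $k$. Proposition~\ref{prop:sample} gives $L_k=O(k^2(1+\eta)^k\Lambda_k)$. Letting $\eta\to0$ proves both limits. The last two upper bounds follow from Theorem~\ref{th:main}(c) and~(d).

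By Lemma~\ref{lem:round}, $\lceil6n\Lambda_k\rceil$ independent random test cases form a randomised tester. For the converse, let $X\in\cP_{k-1}(q_0)$ and take $K$ from Lemma~\ref{lem:lock}(b). Run a randomised tester on $M$ and on $K$ with the same coins. The runs coincide unless the run on $M$ applies a test case with a prefix in $X$. This must therefore happen with probability at least $1/3$. Let $w(\beta)$ be three times the expected number of test cases with prefix $\beta\in\DI^k$ in the run on $M$. Then $w$ has countable support, and $w(X)\ge1$ for all such $X$. Lemma~\ref{lem:product} yields $3N_k^{\mathrm{ran}}\ge(A^{k-1}b)_{q_0}$, and~\eqref{eq:lower} applies.
\end{proof}

\begin{example}[Representative alphabets can be far from optimal]\label{ex:gap}
Let $\DI=\{0,1\}^\ell$ with $\ell\ge2$. Let $G$ contain all conjunctions of two literals on distinct variables, and let $E$ consist of two constants. Such guards arise from two nested conditional statements. Each guard contains a quarter of $\DI$, so $\rho\le4$ for every reference model over $\Pi(G,E)$.

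A representative set $\Sigma_I$ meets every guard. Any two variables must then differ on some input in $\Sigma_I$, so $|\Sigma_I|\ge\log_2\ell$. By Proposition~\ref{prop:rho}(c) and Theorem~\ref{th:growth}, suites that are complete for all DFSMs over $\Sigma_I$ have base at least $\log_2\ell$. The reduction to DFSM testing thus loses an unbounded factor in the base, whichever representative set and DFSM method are used.
\end{example}

\begin{example}[The additional factor $k$ can be necessary]\label{ex:k}
For DFSMs, the W-method attains the lower bound of Theorem~\ref{th:growth} up to a constant. This is not possible for every library of finite VC dimension. Let $\DI=\{0,1\}\times\mathbb N$, and let $M$ have one state with output $0$. Put $g_{i,c}=\{(i,z)\mid z\neq c\}$. Let $\Pi$ consist of $\{(\DI,1)\}$ and all branchings $\{(g_{i,c},0),(\DI\setminus g_{i,c},0)\}$.

There are two disjoint guards, and weight $1/(s-1)$ on each point of $\{0,1\}\times\{1,\dots,s\}$ covers all guards. Hence $A=(2)$, $b=(1)$ and $N_k^{\mathrm{ran}}=\Theta(2^k)$. Now fix $i_1,\dots,i_{k-1}\in\{0,1\}$. Suppose that fewer than $k$ test cases start with inputs having these first components. Choose $c_j$ so that $g_{i_j,c_j}$ excludes the $j$-th input of the $j$-th such test case. Then no test case has a prefix in $g_{i_1,c_1}\times\dots\times g_{i_{k-1},c_{k-1}}\times\DI$. Lemma~\ref{lem:lock}(b) therefore gives $N_k\ge k2^{k-1}$.
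\end{example}

\subsection{Testing without resets}\label{ssec:noreset}
Call $\alpha\in\DI^*$ a \emph{checking sequence} if every machine in $\cD(m,\Pi)$ that passes $\alpha$ ends in a state equivalent to $\delta(q_0,\alpha)$. The definition refers to the final state because the SUT may be unable to return to its initial state.

\begin{theorem}\label{th:noreset}
Let $M$ and $\Pi$ be as in Theorem~\ref{th:main}(c), and let $M$ be strongly connected. The length of a shortest checking sequence is at least $\Lambda_k/(k+1)$ and at most $O(nm^2r\log(2tm)\Lambda_k)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:lock}(a), a checking sequence has an occurrence at $q$ of each $X\in\cP_j(q)$, for all $q$ and $j\le k$. The count in the proof of Theorem~\ref{th:main}(b) gives the lower bound.

For the upper bound, concatenate random rounds. In each round, draw a test case from Lemma~\ref{lem:round}, using the current reference state as the initial state. This change leaves $M$ reduced and does not affect $A$ or $b$. Fix $M'\in\cD(m,\Pi)$. If its final state is inequivalent to that of $M$, then the two states were inequivalent at the start of every round. The probability that $M'$ passes $J$ rounds and ends in an inequivalent state is thus at most $\exp(-J/(3n\Lambda_k))$. Up to renaming states, there are at most $Z=m(1+tm)^{rm}$ machines. For $J>3n\Lambda_k\ln Z$, the union bound shows that some outcome is a checking sequence.
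\end{proof}

\section{Model learning}\label{sec:learning}

\subsection{Assumptions and overall strategy}
Let $\Pi=\Pi(G,E)$, where $E$ contains at least two functions. Delete from $G$ the guards that occur in no branching, and put $\lambda=\tau^*(G)$. A \emph{learner} is a deterministic procedure that knows $G$, $E$ and $m$. It applies test cases to an SUT in $\cD(m,\Pi)$ and must return an equivalent SFSM. It has no equivalence oracle. Its \emph{cost} is the total number of inputs applied. In this section, $M$ is an unknown reduced machine over $\Pi$ that is equivalent to the SUT.

Let $\Sigma_I$ be representative for $(G,E)$ in the sense of~\cite[Definition 3.1]{hp}. Thus it meets each non-empty intersection $g\cap g'$ of two guards, and it separates on $g\cap g'$ any two assignments that differ there. One witness per requirement gives $|\Sigma_I|\le r^2t^2$. We need the one-step form of the main theorem of~\cite{hp}:
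\begin{equation}\label{eq:rows}
\text{two rows that agree on $\Sigma_I$ agree on $\DI$.}
\end{equation}
Indeed, consider triples $(g,e,p)$ and $(g',e',p')$ of the two rows with $g\cap g'\neq\emptyset$. An overlap witness gives $p=p'$. If $e$ and $e'$ differed on $g\cap g'$, the rows would differ at a separating witness. The argument applies to rows with targets in any common set.

Our learner uses $\Sigma_I$ to build hypotheses, and the suites of Theorem~\ref{th:main} to search for further states.

\subsection{The cost of learning}
\begin{theorem}\label{th:learning}
Under these assumptions, there is a learner whose cost on a reduced SUT $M$ with $n$ states is at most
\[
\mathrm{poly}(m,r,t)\cdot\bigl(\lambda^{n-1}+\Lambda_{m-n}(M)\bigr)\ \le\ \mathrm{poly}(m,r,t)\cdot\lambda^{m-1}.
\]
Every learner has cost at least $\Lambda_{m-n}(M)/m$ on $M$, and at least $\lambda^{m-1}$ on some SUT.
\end{theorem}
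\begin{proof}
The test cases that a learner applies to $M$ form a complete suite for $M$. Otherwise, an inequivalent SUT would give the same answers and cause the same model to be returned. Theorem~\ref{th:main}(b) gives the first lower bound. For a one-state machine whose output is a fixed $e\in E$, every guard occurs in a correct row. Then $A=(\lambda)$, which gives the second lower bound.

For any reduced machine $H$ over $\Pi$ with at most $m$ states, \eqref{eq:rows} shows that $\Sigma_I$ meets every non-empty error set. Together with Proposition~\ref{prop:rho}(a), this yields
\begin{equation}\label{eq:hyp}
\Lambda_j(H)\le(j+1)\,m\,|\Sigma_I|\,\lambda^j .
\end{equation}

The learner maintains a set $P$ of access sequences and a set $S$ of suffixes, both initially $\{\varepsilon\}$. The \emph{signature} of a sequence $u$ records the responses of the SUT to the members of $S$ after $u$. It depends only on $\delta(q_0,u)$. The members of $P$ have distinct signatures, so $|P|\le n$. The learner repeats three steps.

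\emph{Building a hypothesis.} As long as some $ua$ with $u\in P$ and $a\in\Sigma_I$ has a new signature, add it to $P$. Then, for $u\in P$, take the transitions of $M$ leaving $\delta(q_0,u)$, and replace each target by the member of $P$ with the same signature. This member exists because every guard meets $\Sigma_I$. We obtain a row $R_u$ with targets in $P$, whose values on $\Sigma_I$ have been observed. The learner chooses any row with these values. By~\eqref{eq:rows}, it defines the same function as $R_u$. The chosen rows form a hypothesis $H$ over $\Pi$ with initial state $\varepsilon$.

\emph{Testing.} Let the reduced form of $H$ have $n'$ states. For $j=0,\dots,m-n'$, apply a suite from Theorem~\ref{th:main}(c) for this reference model and $j$ extra states. Stop at the first failure. If there is none, return $H$, which is correct by completeness. An incorrect $H$ fails for some $j\le n-n'\le n-1$.

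\emph{Processing a failure.} We use the method of Rivest and Schapire~\cite{rs}. Let the SUT and $H$ differ in their last output on $a_1\cdots a_\ell$. Let $v_i\in P$ be the state of $H$ after $a_1\cdots a_i$. For $0\le i<\ell$, observe the last SUT output $o_i$ on $v_ia_{i+1}\cdots a_\ell$. Then $o_0$ is the output of the SUT, and $o_{\ell-1}$ is that of $H$ by the definition of $R_{v_{\ell-1}}$. Hence $o_i\neq o_{i+1}$ for some $i$. Add $a_{i+2}\cdots a_\ell$ to $S$. The sequence $v_ia_{i+1}$ had the signature of $v_{i+1}$, and now its signature differs from those of all members of $P$. The guard taken by $a_{i+1}$ after $v_i$ contains some $a\in\Sigma_I$. Thus $v_ia$ has the same new signature, and $P$ grows in the next round.

There are at most $n$ rounds. The first and third steps use polynomially many test cases, each shorter than $3m$. By~\eqref{eq:hyp}, testing an incorrect hypothesis costs at most $\mathrm{poly}(m,r,t)\lambda^{n-1}$. Testing the correct one costs at most $\mathrm{poly}(m,r,t)\Lambda_{m-n}(M)$. The second inequality of the theorem also follows from~\eqref{eq:hyp}.
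\end{proof}
For a fixed SUT and growing $m$, the learner therefore achieves the optimal base $\rho$ of that SUT without knowing it. If only an input partition is known, as in the learning method of~\cite{hp}, then $G$ is that partition and $\lambda=|G|$. In that case, the lower bound shows that the traversal alphabet of~\cite[Proposition 5.1]{hp} gives the optimal base.

\section{Constructing complete test suites}\label{sec:construct}

\subsection{Construction and correctness}
Algorithm~\ref{alg:greedy} replaces the sampling in Proposition~\ref{prop:sample} by greedy selection. The sets in line~3 are products of local traces, so the algorithm works with finite data.

\begin{algorithm}[H]
\caption{Construct a complete test suite from local covers}\label{alg:greedy}
\begin{algorithmic}[1]
\REQUIRE $M$, $k$, local covers, and the traces of $\cG_{qp}$ and $\cF_q$ on their supports.
\ENSURE A test suite that is complete for $\cD(n+k,\Pi)$.
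\STATE $\TS\gets\{u_q\mid q\in Q\}\cdot W$
\FOR{$q\in Q$ and $0\le j\le k$}
\STATE $U\gets\{X\cap\supp(w_{q,j})\mid X\in\cP_j(q)\}$
\WHILE{$U\neq\emptyset$}
\STATE choose a sequence $\beta$ that lies in the largest number of members of $U$
\STATE $\TS\gets\TS\cup\{u_q\beta\}\cdot W$; remove from $U$ all members containing $\beta$
\ENDWHILE
\ENDFOR
\STATE \textbf{return} $\TS$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:greedy}
Algorithm~\ref{alg:greedy} terminates and returns a complete suite that satisfies the size bound of Proposition~\ref{prop:sample} with $\xi=1/2$.
\end{proposition}
\begin{proof}
Let $Z=(\hat A^j\hat b)_q$. Each member of $U$ has weight at least $1$ under $w_{q,j}$, and the total weight is $Z$. By averaging, each iteration removes at least a fraction $1/Z$ of $U$. Initially $|U|\le(nB)^{k+1}<\exp(\kappa)$, so $\lceil\kappa Z\rceil$ iterations suffice. Completeness follows from Lemma~\ref{lem:suff}.
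\end{proof}

For a finite library, suppose that a solver decides Boolean combinations of the guards and of the equations $e(x)=e'(x)$, including those of $M$, and returns witnesses. One witness for each satisfiable truth assignment turns Definition~\ref{def:matrix} into finite linear programs. Thus $A$ and $b$ are rational and can be computed exactly. The number of truth assignments may be exponential, but it does not enter the bound on the suite.

\subsection{Guards and assignments with unknown parameters}
Consider either real arithmetic $(\mathbb R,+,\cdot,<,0,1)$ or Presburger arithmetic $(\mathbb Z,+,<,0,1)$. Let the domains and the labels of $M$ be given by first-order formulas. A \emph{template} is a finite list of guards $g_i(x,z)$ and assignments $e_i(x,z)$, together with a constraint on the parameter tuple $z$, all given by formulas. Its instances are obtained by fixing an admissible $z$ and deleting empty guards. Finitely many templates define the library of all instances that are branchings. Each SUT state may have its own parameter values.

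\begin{example}
Take the template with guards $x\le z_0$ and $x>z_0$ and constant outputs $z_1$ and $z_2$, with no constraint. Let $M$ be over this library, with two distinct successors at each state. Let $c$ be the threshold of state $q$. Over $\mathbb Z$, a row that is right at $c$ and $c+1$ is correct at $q$. Hence finite complete suites exist for this infinite fault domain, and $\rho=2$. Over $\mathbb R$, all intervals $(c,c']$ are error sets. They have no finite transversal, so no finite suite is complete.
\end{example}

To decide such questions over $\mathbb R$, we use a theorem of van den Dries and Lewenberg~\cite{dl}. A \emph{tame pair} $(K,K_0)$ consists of a real closed field $K$ and a proper real closed subfield $K_0$ with the following property. If $a\in K$ is bounded in absolute value by an element of $K_0$, then some $a_0\in K_0$ satisfies $|a-a_0|<\theta$ for all positive $\theta\in K_0$. The theorem states that the first-order theory of tame pairs, with a predicate for $K_0$, is complete. The theory is recursively axiomatised, and hence decidable. Every proper real closed extension $K$ of $\mathbb R$ gives a tame pair $(K,\mathbb R)$.

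\begin{theorem}\label{th:templates}
Let $M$ and $\Pi$ be as in Theorem~\ref{th:main}, given by formulas and finitely many templates in real arithmetic or in Presburger arithmetic.
\begin{enumerate}
\item Given $M$, the templates and $k$, it is decidable whether a finite complete suite exists.
\item All $\cG_{qp}$ and $\cF_q$ have finite VC dimension. If $A$ and $b$ are finite, one can compute $\rho$ to any given precision. One can then also compute, for each $k$, a complete suite satisfying the bound of Theorem~\ref{th:main}(d) for a suitable absolute constant $C$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are finitely many choices of a template and its targets. For each choice, membership in the error set at $q$ is a formula in $x$ and $z$, and correctness at $q$ is a formula in $z$. Encode the choice in one more parameter. Each family $\cG_{qp}$ or $\cF_q$ then has the form
\[
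\cH=\bigl\{\{a\mid\varphi(a,z)\}\bigm|\psi(z)\bigr\}
\]
for computable formulas $\varphi$ and $\psi$. Both arithmetics are decidable.

For (a), it suffices by Theorem~\ref{th:main}(a) to decide whether $\cH$ has a finite transversal. Over $\mathbb Z$, this is expressed by
\[
\exists c\,\forall z\,\bigl(\psi(z)\rightarrow\exists x\,(\|x\|_\infty\le c\wedge\varphi(x,z))\bigr).
\]
Over $\mathbb R$, make $\varphi$ and $\psi$ quantifier-free. Consider the following sentence $\chi$ about pairs, where the tuple $z$ ranges over $K$ and the tuple $x$ over $K_0$:
\[
\exists z\in K\ \bigl(\psi(z)\wedge\forall x\in K_0\ \neg\varphi(x,z)\bigr).
\]
Suppose that $a_1,\dots,a_s$ is a transversal. The sentence $\forall z\,(\psi(z)\rightarrow\bigvee_i\varphi(a_i,z))$ transfers from $\mathbb R$ to every real closed extension $K$. Thus $\chi$ is false in the tame pairs $(K,\mathbb R)$. Suppose instead that there is no finite transversal. Then every finite set of the conditions $\psi(z)$ and $\neg\varphi(a,z)$, with $a$ real, is satisfiable in $\mathbb R$. By compactness, all of them hold for one $z$ in some proper elementary extension $K$. Thus $\chi$ is true in that tame pair. By completeness, $\chi$ belongs to the theory of tame pairs exactly if $\cH$ has no finite transversal. This is decidable.

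For (b), every definable family in either arithmetic has finite VC dimension; see~\cite{adhms}. The dimension can be computed by deciding, for increasing $s$, whether some $s$ points carry all $2^s$ traces. Let $v\ge1$ be the least common bound. Emptiness of $\cH$ is decidable, and empty families receive the zero cover. Otherwise, let $\tau=\tau^*(\cH)$. Searching for a finite transversal gives an upper bound $\tau_0\ge\tau$.

Fix a rational $0<\eta\le1$. For all $1\le\ell\le s\le16c_0v\tau_0^2/\eta^2$, decide whether some sequence of $s$ points has at least $\ell$ terms in each member of $\cH$. By Lemma~\ref{lem:support}, the least feasible ratio $s/\ell$ lies in $[\tau,(1+\eta)\tau]$. A first run with $\eta=1$ allows us to assume $\tau_0\le2\tau$. Witnesses can be computed as integers or real algebraic numbers. We obtain local covers with $A\le\hat A\le(1+\eta)A$ and $b\le\hat b\le(1+\eta)b$. The spectral radius of the rational matrix $\hat A$ lies in $[\rho,(1+\eta)\rho]$.

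Finally, take $\eta=1/(k+1)$. The supports have $O(vT^2(k+1)^2)$ points, and their traces are decidable. The sequences $u_q$ and the set $W$ are computable by breadth-first search and partition refinement. Algorithm~\ref{alg:greedy} now gives the required suite, by Proposition~\ref{prop:greedy} and the estimate in the proof of Theorem~\ref{th:main}(d).
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Complete testing of finite state machines.}
The state counting in Lemma~\ref{lem:suff} comes from the W-method~\cite{vas,chow}. Lemma~\ref{lem:lock} adapts the combination locks of Moore~\cite{moore} and Vasilevskii~\cite{vas} to a library. Yannakakis and Lee~\cite{yl} combine random tests with a union bound to obtain checking sequences for DFSMs, and Theorem~\ref{th:noreset} follows their approach. In these works the base is the number of inputs, which is case (c) of Proposition~\ref{prop:rho}.

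Kruger, Junges and Rot~\cite{kjr} reduce the base by using subalphabets, under structural assumptions on the SUT. Vaandrager and Melse~\cite{vm} replace the state bound by a bound on the distance from a state cover. The proof of Lemma~\ref{lem:suff} uses only that distance, so our suites are also complete for the machines over $\Pi$ in their fault domains. Kocsis et al.~\cite{kkmr} extend the W-method to automata with effects.

\paragraph{Testing and learning symbolic machines.}
Petrenko and Sim\~ao~\cite{ps} and Petrenko~\cite{pet} develop checking experiments with symbolic inputs and outputs. Huang, Krafczyk and Peleska~\cite{hkp} use input/output equivalence classes. The closest work is that of Huang and Peleska~\cite{hp}, whose fault domain we generalise and whose representative sets we use for learning. These works give sufficient conditions for completeness. We know of no earlier result that determines the optimal base for a given SFSM with overlapping admissible guards.

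The learner in Section~\ref{sec:learning} follows Angluin~\cite{angluin} and Rivest and Schapire~\cite{rs}. Argyros and D'Antoni~\cite{ad} learn symbolic automata with an equivalence oracle. Theorem~\ref{th:learning} includes the cost of replacing such an oracle by tests.

\paragraph{Fractional covers and transversals.}
For a finite set system, the covering number of its $k$-fold product has exponential growth rate $\tau^*$~\cite{mp}. The greedy comparison of integral and fractional covers appears in~\cite{lov}. These results underlie the one-state case of Lemma~\ref{lem:product} and Proposition~\ref{prop:greedy}. The matrix arises because guards with different reference targets are disjoint, so their covering costs add. Kuang and Wang~\cite{kw} study the finer asymptotics for the two-element subsets of a three-element set. Finite transversals of definable families, and their relation to types in o-minimal structures, are studied by And\'ujar Guerrero~\cite{ag}.

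\section{Conclusion}\label{sec:conc}
The cost of complete SFSM testing is determined by one-step covering problems. The vector $b$ measures the cost of exposing a local fault, and the matrix $A$ measures the cost of passing through a state that looks correct. When both are finite, the spectral radius of $A$ has the role that the alphabet size has for DFSMs. The same description applies to infinite libraries, and it makes finite testability decidable for templates in real or Presburger arithmetic.

\paragraph{Limitations.}
The results do not cover nondeterminism, partial specifications or stored data. The learning result and the result without resets require finite libraries. The procedures of Section~\ref{sec:construct} terminate, but we claim no useful bound on their running time, and they have not been implemented.

\paragraph{Future work.}
For a fixed finite library with $\rho>1$, our bounds on $N_k$ differ by a factor of order $k$. Example~\ref{ex:k} shows that this factor can be necessary for an infinite library; we leave the finite case open. For nondeterministic models, guards with different targets may overlap. Their covering costs then need not add, and a replacement for the testing matrix has to be found.

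\end{document}
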